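# No Efficient Truthful Mechanism Matches Local Search for Selecting Correlated Customers in Demand Response, Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

A demand response program must choose which customers to ask for a reduction, although their costs are private and the loss is hard to minimize. Jain and Gujar (2020) proposed settling for a local optimum, and gave a monotone rule that finds one when customers respond independently. We ask whether local search can always be made truthful. Assuming NP ⊄ P/poly, it cannot. We keep their quadratic loss, allow correlated responses, and consider instances on which ordinary local search takes polynomial time. No randomized polynomial-time mechanism that is truthful in expectation always returns a local optimum. Nor does any come within a polynomial factor of the *worst* local optimum, when loss is measured above the unavoidable rounding loss. Under the same assumption, no efficient truthful bandit mechanism has regret $\mathrm{poly}(\text{size})\cdot T^{1-\gamma}$ against that benchmark, for any $\gamma>0$. In single-minded combinatorial auctions the threshold is sharp: an efficient truthful mechanism matches the worst 1-swap optimum, and none matches the worst 2-swap optimum. In contrast, given independent priors on costs, a local optimum can be found in polynomial time with Bayesian incentives, up to any inverse-polynomial error.

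## Introduction

A distributor facing a shortage can buy power on the market or pay customers to consume less. The second option is called *demand response*. It is difficult because a customer may fail to deliver, and because only the customer knows its cost per unit reduction (CPR). Jain and Gujar (2020) combined both difficulties in one model. The distributor selects a set of agents, each of whom delivers with a probability called its acceptance rate (AR). The loss is the squared mismatch with the shortage plus the agents' costs.

This loss is supermodular, and minimizing a supermodular function is intractable in general. Jain and Gujar therefore aim at a *local* optimum. They find one with a greedy rule, GLS, observe that the rule is monotone in the bids, and measure regret against its output.

The plan has appeal well beyond the grid. Exact optimization can always be made truthful by VCG payments, but it is slow. Local search is fast and is the usual remedy for hard selection problems. Can one always have the quality of local search together with truthfulness? There is reason to hope so. A local optimum remains one when its members become cheaper and the other agents become more expensive. Also, a mechanism may choose whichever local optimum suits it.

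We show that the answer is no. The only modelling assumption we drop is independence of the responses, which fails as soon as customers share the same weather. The obstacle comes from combining the two requirements: on our instances, truthfulness alone and local optimality alone are both easy.

### Contributions

- Unless NP ⊆ P/poly, no polynomial-time truthful mechanism for $n$ correlated agents comes within a factor $n^\alpha$ of the worst local optimum, for any constant $\alpha$. Loss is measured above the rounding loss. The bound covers randomized mechanisms with full access to the instance and arbitrary payments (Theorem 1).
- Under the non-uniform exponential time hypothesis, allowing a relative incentive error $\epsilon$ still leaves a running time with exponent $\Omega(1/\epsilon)$ (Theorem 2).
- Against the worst local optimum, an efficient learner without incentive constraints has regret logarithmic in $T$. Unless NP ⊆ P/poly, no efficient truthful learner has regret $\mathrm{poly}(\text{size})\cdot T^{1-\gamma}$ (Lemma 4 and Theorem 3).
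- An ordinary deterministic oracle reduction cannot prove this hardness unless P = NP (Theorem 4).
- With known independent priors on costs, a local optimum can be found by a Bayesian $\epsilon$-truthful mechanism in time polynomial in the size and $1/\epsilon$ (Theorem 5).
- In single-minded auctions, truthfulness is compatible with 1-swap local search. It is incompatible with 2-swap local search in polynomial time, unless NP ⊆ P/poly (Theorem 6).

## Related Work

The quadratic loss is due to Li, Hu, and Li (2018). Jain and Gujar (2020) added private costs, obtaining payments from the transformation of Babaioff, Kleinberg, and Slivkins (2010). Their analysis of GLS uses independence, so our results do not contradict it.

Computational gaps between algorithms and truthful mechanisms are known for multi-parameter agents (Papadimitriou, Schapira, and Singer 2008; Dobzinski and Vondrák 2012). For single-parameter agents, the closest results concern *black-box transformations* of a given algorithm. Chawla, Immorlica, and Lucier (2012) show that these can lose a polynomial factor. Pass and Seth (2014) extend this to known feasibility constraints, assuming one-way functions. Suksompong (2017) rules out preserving a given algorithm's welfare on every input in downward-closed settings. Gergatsouli, Lucier, and Tzamos (2019) and a recent preprint (arXiv:2612.35189) give further query lower bounds. In those results the adversary supplies the algorithm to be matched. Here the mechanism sees an explicit instance and only has to match the worst possible outcome of plain local search.

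The complexity of local search without incentives has been studied since Johnson, Papadimitriou, and Yannakakis (1988); see also Babichenko, Dobzinski, and Nisan (2019). Our instances are easy in that sense. Emek and Shpiro (2024) prove a limitation for a restricted class of truthful local search algorithms in barter exchange. We know of no earlier lower bound for matching local search that applies to all efficient truthful mechanisms with payments.

We borrow three ideas. Chawla, Immorlica, and Lucier apply monotonicity along a path of bids, with a different allocation hidden from each end by an oracle. Ko (1983) uses small dominating sets in tournaments to give circuits for P-selective sets. Hartline and Lucier (2010) repair Bayesian incentives by resampling bids. What is new is a construction that controls *every* local optimum along the path, and the use of a tournament to replace the oracle with a worst-case assumption.

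## Mathematical Model

There are $n$ agents. If selected, agent $i$ reduces its consumption by $X_i\in\{0,1\}$ units and incurs cost $c_iX_i$. The vector $X$ is drawn uniformly from a list of $W$ *scenarios*, with repetition allowed. We identify a scenario with the set of agents that deliver in it, and call its multiplicity its *weight*. Write $p_i=\mathbb E X_i$ and $p_{ij}=\mathbb E X_iX_j$.

The shortage $D\in[0,n]$ is a multiple of $1/2$, and the CPRs lie in $\{0,1/Z,\dots,1\}$. The *size* of the instance is $s=n+W+Z$, so all numbers are in effect written in unary. With the market price normalized to one, the loss of a set $S$ is

$$L(S)=\mathbb E\Big(\sum_{i\in S}X_i-D\Big)^2+\sum_{i\in S}p_ic_i=D^2+\sum_{i\in S}p_i(c_i+1-2D)+2\sum_{\{i,j\}\subseteq S}p_{ij}.$$

This function is supermodular. Setting $p_{ij}=p_ip_j$ gives the loss of Jain and Gujar.

A set is a *local optimum* if adding or removing one agent never strictly lowers $L$. Let $L^{\mathrm{loc}}(c)$ be the **largest** loss of a local optimum at costs $c$. Larger neighbourhoods can only lower this benchmark, so our lower bounds apply to them too.

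Reductions are integers, so every set has loss at least $L_0=\min_{\nu\in\mathbb Z}(\nu-D)^2\in\{0,1/4\}$. We call $L_0$ the *rounding loss*.

### The Demand Response Mechanism

A mechanism receives the instance and one bid per agent. It returns a possibly random set $S$ and payments. It is *$K$-competitive* if, under truthful bids,

$$\mathbb E L(S)-L_0\le K\,\big(L^{\mathrm{loc}}(c)-L_0\big)\quad\text{for all instances and all }c.$$

A mechanism that always returns a local optimum is 1-competitive. Randomized algorithms may draw uniform integers, and running times are worst-case.

### Challenges

- The benchmark is the worst local optimum, so a hard instance must have no bad local optimum at the bids we use.
- At those bids a good set is easy to find, so the hardness must come from comparing different bid profiles.
- Polynomially many answers of a truthful mechanism can be simulated efficiently (Theorem 4), so the usual kind of reduction is unavailable.

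## Perfect Information Setting

Let $\mathrm{LS}(c,S)$ start from $S$ and add or remove single agents for as long as this strictly lowers the loss at costs $c$.

**Lemma 1** *LS reaches a local optimum within $4WZ(n^2+n)$ steps.*

**Proof:** The loss lies in $[0,n^2+n]$ and is a multiple of $1/(4WZ)$. □

### Instances with Two Keys

For $k,q\ge2$, a *$(k,q)$-graph* has $k$ groups of $q$ vertices, and each group is a clique. A *key* is an independent set of size $k$, so it has one vertex in each group.

Deciding whether a key exists encodes 3-SAT. Split the $m$ clauses into $k$ equal blocks, repeating clauses if necessary. A vertex in a group chooses one literal from each clause of the block, so $q=3^{m/k}$. Join two vertices of different groups if the union of their literals contains a complementary pair. A key exists exactly when the formula is satisfiable. Taking $k=m$ shows that the problem is NP-hard for $q=3$.

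Take two $(k,q)$-graphs $G^0,G^1$ on disjoint vertex sets $V^0,V^1$, which we call *sides*, and let $r=2kq$. Every vertex $v$ has two agents, a *reporter* $x_v$ and a *memory agent* $y_v$. A reporter has two possible bids, a *strong* one and a *weak* one. All other bids are fixed.

**Definition 1** *A bid profile displays a key $K$ of $G^1$ if the weak reporters on side 1 are exactly those of $K$. It displays a key $K$ of $G^0$ if the strong reporters on side 0 are exactly those of $K$.*

**Definition 2** *A set is 1-settled if it contains every reporter and its memory agents on side 1 form a key of $G^1$. It is 0-settled if it contains no reporter and its memory agents on side 0 form a key of $G^0$. It is settled if it is one of the two.*

We now build an instance whose local optima are all settled whenever a key is displayed. Add an agent $z_v$ for each $v\in V^0$, and four agents $o,g_0,g_1,h$. Thus $n=5kq+4$. We use an agent's name also for its indicator in $S$.

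Set $D=3/2$. If $\nu$ agents deliver, then

$$(\nu-\tfrac32)^2=\tfrac14+2\beta(\nu),\qquad \beta(\nu)=\tfrac12(\nu-1)(\nu-2).$$

We call $\beta(\nu)$ the *penalty* of the scenario. It equals $1,0,0,1$ for $\nu=0,1,2,3$ and is never negative. When $o=1$, the following scenarios act as constraints:

- $\mathrm{ON}(a)=\{a\}$ has penalty $1-a$.
- $\mathrm{OR}(a,b)=\{a,b\}$ has penalty $(1-a)(1-b)$.
- $\mathrm{NAND}(a,b)=\{o,a,b\}$ has penalty $ab$.
- $\mathrm{XOR}(a,b)$ denotes both $\mathrm{OR}(a,b)$ and $\mathrm{NAND}(a,b)$, each with the stated weight. Their total penalty is 1 if $a=b$ and 0 otherwise.

Fix an integer $M\ge6$ and let $U=(r+1)M$. The scenarios are as follows.

| | Scenarios | Weight |
|---|---|---|
| H1 | $\mathrm{ON}(o)$ | 1 + total weight of all others |
| H2 | $\mathrm{NAND}(y_u,y_v)$ for each edge $uv$ of $G^0$ or $G^1$ | $5U$ |
| H3 | $\{g_\sigma\}\cup\{y_v:v\in\Gamma\}$ for each group $\Gamma$ of $G^\sigma$, $\sigma=0,1$ | $4U$ |
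| H4 | $\mathrm{XOR}(g_0,g_1)$ | $2U$ |
| H5 | $\mathrm{XOR}(g_0,h)$ | $U$ |
| H6 | $\mathrm{OR}(g_1,x_v)$ and $\mathrm{NAND}(h,x_v)$ for each $v$ | $M$ |
| L1 | $\mathrm{ON}(x_v)$ for each $v$ | 3 |
| L2 | $\mathrm{XOR}(x_v,y_v)$ for $v\in V^1$; $\mathrm{XOR}(x_v,z_v)$ for $v\in V^0$ | 2 |
| L3 | $\mathrm{XOR}(z_v,y_v)$ for $v\in V^0$ | 1 |

Call H1–H6 *heavy*. Each reporter belongs to scenarios of total weight $2M+7$. Let $Z=2M+7$. A reporter's strong bid is CPR 0 and its weak bid is $12/Z$. All other CPRs are 0. The size is $s=O(r^3M)$.

Put $\Phi(S)=\frac W2\big(L(S)-\frac14\big)$. Then $\Phi$ is the weighted sum of the penalties, plus 6 for each selected weak reporter.

The instance works as follows. While $g_0=g_1=1$, the reporters follow their bids and the memory agents copy what the bids display. Once the memory on side $\sigma$ holds a key, $g_\sigma$ drops out. This locks the memory and forces every reporter to the value $\sigma$.

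**Lemma 2** *A set with no heavy penalty is settled and has $\Phi\le9r$. A set that is not settled has $\Phi\ge M$.*

**Proof:** Suppose there is no heavy penalty. By H1, $o=1$. By H2, the selected memory agents form an independent set. By H4, $g_\sigma=0$ for exactly one $\sigma$. By H3, the memory meets every group of $G^\sigma$, so it is a key there.

If $\sigma=1$, then H6 forces every $x_v=1$. If $\sigma=0$, then H5 gives $h=1$ and H6 forces every $x_v=0$. So the set is settled. Each vertex contributes at most $6+2+1$ to $\Phi$.

The last claim follows because every heavy weight is at least $M$. □

**Lemma 3** *If the bids display a key of $G^0$ or of $G^1$, then no local optimum has a heavy penalty.*

**Proof:** Fix a local optimum. In each step we name a flip that would lower $\Phi$ if the claim failed.

1. *We have $o=1$.* Otherwise add $o$. This removes the H1 penalty. Every other scenario containing $o$ has three agents, so its penalty rises by at most 1. The weight of H1 exceeds the total rise.

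2. *The selected memory agents are independent.* Otherwise remove an endpoint of a selected edge. This saves at least $5U$ in H2. It costs at most $4U$ in H3, since $\beta(\nu-1)-\beta(\nu)\le1$ for $\nu\ge1$, and at most 2 in L2 or L3.

   Each group now holds at most one selected memory agent. Its H3 penalty is therefore 1 if $g_\sigma=0$ and the group is empty, and 0 otherwise.

3. *If $g_\sigma=0$, no group of $G^\sigma$ is empty.* Otherwise add $g_\sigma$. This saves at least $4U$ and costs at most $3U$ in H4 and H5.

4. *We do not have $g_0=g_1=0$.* Otherwise add $g_1$. This saves $2U$ and raises no penalty.

5. *We have $h=1-g_0$.* Otherwise flip $h$. This saves $U$ and costs at most $rM<U$.

6. *We do not have $g_0=g_1=1$.* Suppose we do. Then $h=0$, so H6 has no penalty whatever the reporters do.

   A strong reporter saves 3 by being selected, and a weak reporter saves $6-3=3$ by being left out. The opposing L2 term is at most 2. Hence $x_v=1$ exactly for the strong reporters. Similarly $z_v=1-x_v$, because L2 outweighs L3.

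   Let $K$ be the displayed key, on side $\sigma$. By Definition 1, the XOR term containing $y_v$ on that side is satisfied by $y_v=1$ for $v\in K$ and by $y_v=0$ for $v\notin K$. A selected $y_v$ with $v\notin K$ could be removed at no heavy cost, since $g_\sigma=1$. So the memory on side $\sigma$ lies within $K$. A missing $y_v$ with $v\in K$ could then be added at no heavy cost. So the memory equals $K$.

   Now remove $g_\sigma$. This saves $2U$ in H4 and costs nothing in H3. It costs $U$ in H5 if $\sigma=0$, and at most $rM<U$ in H6 if $\sigma=1$. This is a contradiction.

7. *H6 has no penalty.* Exactly one $g_\sigma$ is 0, and $h=1-g_0$. So each reporter has H6 penalty 0 when $x_v=\sigma$ and 1 otherwise. Flipping a reporter with $x_v\ne\sigma$ would save $M$ and cost at most $3+2<M$.

Together these steps cover H1–H6. □

By Lemmas 2 and 3, whenever a key is displayed, every random set $S$ satisfies

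$$\tfrac W2\big(L^{\mathrm{loc}}-\tfrac14\big)\le9r,\qquad \Pr[S\text{ is not settled}]\le\mathbb E\Phi(S)/M.\tag{1}$$

## Imperfect Information Setting: Unknown ARs

Suppose the selection is repeated for $T$ rounds with fixed costs and a fixed shortage. Each round draws a fresh independent scenario. The distributor knows $W$ but not the scenarios, and it observes the responses of the selected agents. Define

$$R(T)=\sum_{t=1}^T\mathbb E L(S_t)-T\,L^{\mathrm{loc}}(c).$$

This is at most the regret against any particular local optimum. Learning alone causes no difficulty.

**Lemma 4** *If the CPRs are known, a polynomial-time learner has $R(T)=O(n^2W^2\log(2nT))$.*

**Proof:** Select everyone for the first $\lceil2W^2\ln(2n^2T)\rceil$ rounds. Round the empirical values of $p_i$ and $p_{ij}$ to the nearest multiples of $1/W$. By Hoeffding's inequality, all rounded values are exact with probability at least $1-1/T$. Run LS on the resulting quadratic and use its output in the remaining rounds. Each exploration round costs at most $n^2+n$, and so does the failure event in expectation. □

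## Imperfect Information Setting: Unknown CPRs

An agent's utility is its expected payment minus $p_ic_i\Pr[i\in S]$.

**Definition 3** *A mechanism is $\epsilon$-truthful if, for all bids of the others, an agent with CPR $c_i$ gains at most $\epsilon p_i|c_i-\hat c_i|$ by bidding $\hat c_i$. It is truthful if $\epsilon=0$.*

**Lemma 5** *In an $\epsilon$-truthful mechanism, lowering the bid of an agent with $p_i>0$ lowers its selection probability by at most $2\epsilon$.*

**Proof:** Let bids $\theta<\theta'$ give selection probabilities $a,a'$. Add the constraint that $\theta$ does not imitate $\theta'$ to the constraint that $\theta'$ does not imitate $\theta$. The payments cancel, leaving $p_i(\theta'-\theta)(a-a')\ge-2\epsilon p_i(\theta'-\theta)$. □

### From a Monotone Rule to Small Circuits

The next two lemmas use only Definitions 1 and 2, so they will also apply to auctions.

**Definition 4** *Consider a randomized rule that receives two $(k,q)$-graphs and the reporters' bids, and returns a set of agents. It is good if both of the following hold.*

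*(a) Changing a reporter's bid from weak to strong lowers its selection probability by at most $1/(10k)$.*

*(b) Whenever a key is displayed, the output is settled with probability at least $1-1/(10k)$.*

For a key $K^1$ of $G^1$, let $\mathrm{start}(K^1)$ be the profile that displays $K^1$ and makes all reporters on side 0 weak. For a key $K^0$ of $G^0$, let $\mathrm{end}(K^0)$ be the profile that displays $K^0$ and makes all reporters on side 1 strong. Each profile can be written down from one key alone.

**Lemma 6** *Let $K^0,K^1$ be keys of $G^0,G^1$. A good rule returns a 0-settled set at $\mathrm{start}(K^1)$ with probability at least $1/4$, or it returns a 1-settled set at $\mathrm{end}(K^0)$ with probability at least $1/4$.*

**Proof:** Begin at $\mathrm{start}(K^1)$. Make the $k$ reporters of $K^0$ strong, one at a time. Then make the $k$ reporters of $K^1$ strong, one at a time. After $2k$ steps we reach $\mathrm{end}(K^0)$. The first $k+1$ profiles display $K^1$ and the last $k+1$ display $K^0$, so (b) holds along the whole path.

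Let $\delta=1/(10k)$, and let $\pi_j$ be the probability of a 1-settled output after $j$ steps. Consider the reporter whose bid changes in step $j+1$. Before the step, it is selected with probability at least $\pi_j$. After the step, it is selected with probability at most $\pi_{j+1}+\delta$, because a 0-settled set excludes it. By (a),

$$\pi_{j+1}\ge\pi_j-2\delta.$$

The two probabilities in the statement therefore sum to at least

$$(1-\delta-\pi_0)+\pi_{2k}\ge1-\delta-4k\delta\ge\tfrac12.\qquad\square$$

So for any two graphs with keys, a key of one of them yields a key of the other. We do not know which direction works, but a short list of solved graphs is enough.

> **Algorithm 1:** Searching for a key
>
> **Input:** A $(k,q)$-graph $G'$, a good rule, and a list of pairs $(G,K_G)$ with $K_G$ a key of $G$
>
> **for** each $(G,K_G)$ in the list **do**
> - Record $K_G$ as a candidate.
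> - Run the rule $3r^2$ times with $(G^0,G^1)=(G',G)$ at $\mathrm{start}(K_G)$. Record the memory on side 0 each time.
> - Run the rule $3r^2$ times with $(G^0,G^1)=(G,G')$ at $\mathrm{end}(K_G)$. Record the memory on side 1 each time.
>
> **Accept** if some candidate is a key of $G'$.

**Lemma 7** *If a good rule runs in time $\tau$, then the existence of a key in a $(k,q)$-graph is decided by a circuit of size $(r\tau)^{O(1)}$. The exponent is an absolute constant.*

**Proof:** There are at most $2^{r^2}$ graphs on the fixed vertex set. Let $\mathcal Y$ be those that have a key, and fix a key $K_G$ for each.

Write $G\to G'$ if $G=G'$, or if one of the two kinds of run in Algorithm 1 finds a key of $G'$ from $(G,K_G)$ with probability at least $1/4$. By Lemma 6, any $G,G'\in\mathcal Y$ satisfy $G\to G'$ or $G'\to G$.

Any $m$ members of $\mathcal Y$ thus have at least $m(m+1)/2$ arrows among them, counting loops. Some member therefore points to more than half of them. Starting from $\mathcal Y$, put such a member on the list, delete everything it points to, and repeat. After at most $r^2+1$ repetitions nothing remains.

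With this list, Algorithm 1 accepts each $G'\in\mathcal Y$ except with probability at most $(3/4)^{3r^2}<2^{-r^2}$. It never accepts a graph without a key. As in Adleman (1978), a union bound gives one choice of the random draws that works for all graphs. Hard-wire this choice and the list. □

### Hardness of Truthful Local Search

**Theorem 1** *Fix an integer $\alpha\ge0$. Suppose a randomized mechanism runs in time polynomial in $s$, is $n^\alpha$-competitive, and is truthful, or even only $\frac1{2n}$-truthful. Then NP ⊆ P/poly. This holds even if $D=3/2$, every agent has at most two possible CPRs, and $s$ is polynomial in $n$.*

**Proof:** Use the construction with $q=3$ and $M=100krn^\alpha$. Then $n=15k+4$ and $s$ is polynomial in $n$.

By Lemma 5, condition (a) holds, since $1/n\le1/(10k)$. When a key is displayed, competitiveness and (1) give $\mathbb E\Phi\le9rn^\alpha$. The output is then unsettled with probability at most $9rn^\alpha/M<1/(10k)$, which is (b).

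The allocation rule is therefore good. Lemma 7 gives polynomial-size circuits for an NP-hard problem. □

The conclusion would collapse the polynomial hierarchy (Karp and Lipton 1980). The proof also applies to mechanisms with polynomial advice, and for these the theorem has a converse. If NP ⊆ P/poly, then small circuits minimize $L$ exactly, and VCG payments make this truthful. *So truthful local search has polynomial-size circuits if and only if global minimization does.*

The proof uses only $2k$ incentive constraints, which makes it tolerant of error. The *non-uniform exponential time hypothesis* states that, for some $\gamma>0$, 3-SAT with $m$ clauses has no circuits of size $O(2^{\gamma m})$. This follows from the usual form in terms of variables by sparsification (Impagliazzo, Paturi, and Zane 2001).

**Theorem 2** *Assume this hypothesis and fix an integer $\alpha\ge0$. There is $\kappa>0$ such that the following holds for every $\epsilon\in(0,1/40]$. If an $\epsilon$-truthful, $n^\alpha$-competitive mechanism runs in time $O(s^d)$ with $d\ge1$, then $d\ge\kappa/\epsilon$.*

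**Proof:** Let $k=\lfloor1/(20\epsilon)\rfloor$, so that $k\ge2$ and $k\ge1/(40\epsilon)$. Encode a formula with $m$ clauses as a $(k,3^{m/k})$-graph, and take $M=100krn^\alpha$. Since $2\epsilon\le1/(10k)$, the rule is good, exactly as in Theorem 1.

The size $s$ is polynomial in $r$, with an exponent depending only on $\alpha$. Lemma 7 then gives circuits for 3-SAT of size $O(r^{bd})=O(2^{2bdm/k})$, where $b$ depends only on $\alpha$. The hypothesis forces $2bd/k\ge\gamma$. Hence $d\ge\gamma/(80b\epsilon)$. □

We now return to learning. A bandit mechanism collects bids and then runs for $T$ rounds. It is truthful if an honest bid maximizes total utility, in expectation over its own randomness and the responses. A truthful mechanism that allows rebidding gives one of these when restricted to constant bids.

**Theorem 3** *Unless NP ⊆ P/poly, no truthful bandit mechanism running in time polynomial in $s$ and $T$ has $R(T)\le\mathrm{poly}(s)\,T^{1-\gamma}$ for a constant $\gamma>0$. This holds even if the mechanism is given the scenario list.*

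**Proof:** Use $q=3$ and $M=100kr$. Choose $T$ polynomial in $s$ and large enough that $R(T)/T\le2/W$. Define a one-shot rule that simulates all $T$ rounds and returns $S_t$ for a uniformly random $t$.

The responses in a round are independent of that round's selection. So agent $i$'s expected total cost is $Tp_ic_i$ times its selection probability under the one-shot rule. The argument of Lemma 5 gives (a).

When a key is displayed, (1) gives $\mathbb E\Phi\le9r+1\le10r$, and hence (b). Apply Lemma 7. □

### Why the Reduction Needs Advice

The list in Lemma 7 depends on the mechanism. Some such dependence is needed.

**Theorem 4** *A polynomial-time procedure with memory can answer any adaptive sequence of allocation queries consistently with one deterministic truthful mechanism that always returns a local optimum. Hence, unless P = NP, no deterministic polynomial-time algorithm decides SAT correctly with every such allocation rule as its oracle.*

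**Proof:** If $S$ is a local optimum at $c$, it remains one on the cone

$$Q(S,c)=\{c':\ c'_i\le c_i\text{ for }i\in S,\ \ c'_i\ge c_i\text{ for }i\notin S\}.$$

This is monotonicity in the sense of Maskin (1999). For each instance, keep a list of cones. Answer a query $c$ with the set of the first cone that contains it. If there is none, answer $S=\mathrm{LS}(c,\emptyset)$ and append $Q(S,c)$.

All answers agree with the following rule: use the first cone of the final list that contains the bids, and use a global minimizer if there is none. We check that this rule is monotone.

Suppose an agent $i$ with $p_i>0$ is rejected at $c$ but selected at $c'$, which differs only by a higher $c_i$. Let $j,j'$ index the first cones containing $c,c'$, with $\infty$ meaning none. If $j<\infty$, that cone's set excludes $i$, so the cone contains $c'$ and $j'\le j$. Symmetrically, $j'<\infty$ implies $j\le j'$. Hence $j=j'$.

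A finite common index gives the same set at both profiles, which is a contradiction. An infinite one contradicts the monotonicity of exact minimization. So the rule is monotone, and threshold payments make it truthful (Myerson 1981). Substituting the procedure for the oracle proves the last claim. □

### Bayesian Incentives

Now suppose the CPRs are drawn independently from known distributions $\mu_i$, whose probabilities are multiples of $1/Z$. Bids lie in the supports. A mechanism is *Bayesian $\epsilon$-truthful* if Definition 3 holds in expectation over the truthful bids of the others.

For an allocation rule $A$, let $a_i(\theta)$ be the probability that $i$ is selected when it bids $\theta$ and the other bids are drawn from their priors. Let $J=\lceil4WZ^2(n^2+n)/\epsilon\rceil$.

> **Algorithm 2:** Bayesian local search (run before seeing the bids)
>
> Set $A(c)=\mathrm{LS}(c,\emptyset)$. **Repeat** at most $J+1$ times:
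> 1. By sampling, compute estimates $\hat a_i(\theta)$ of all $a_i(\theta)$ to within $\epsilon/8$.
> 2. Look for $i$ with $p_i>0$ and $\theta<\theta'$ such that $\hat a_i(\theta')-\hat a_i(\theta)>\epsilon/2$. If there are none, **stop**.
> 3. Replace $A$ by the rule $c\mapsto\mathrm{LS}(c,A(c'))$. Here $c'=c$, except that if $c_i\in\{\theta,\theta'\}$, it is changed to the other value with probability $1/(Z\mu_i(c_i))$.

**Theorem 5** *For such priors and any $\epsilon\in(0,1)$, there is a Bayesian $\epsilon$-truthful mechanism that always returns a local optimum for the reported costs. It runs in time polynomial in $s$ and $1/\epsilon$.*

**Proof:** Every rule ends with a call to LS, so it returns a local optimum. Each new rule calls the previous one once, so all rules run in polynomial time. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\epsilon/4$. Assume for now that they are.

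Step 3 exchanges probability mass $1/Z$ between $\theta$ and $\theta'$, so $c'$ has the same distribution as $c$. Evaluating $A(c')$ at costs $c$ instead of $c'$ changes the expected loss by

$$-\frac{p_i}{Z}(\theta'-\theta)\big(a_i(\theta')-a_i(\theta)\big)<-\frac{\epsilon}{4WZ^2}.$$

The call to LS can only lower the loss further. The expected loss lies in $[0,n^2+n]$, so the algorithm stops in Step 2. At that point $a_i(\theta')\le a_i(\theta)+3\epsilon/4$ whenever $\theta<\theta'$ and $p_i>0$. Averaging over the sampling, including its failure, gives $a_i(\theta')\le a_i(\theta)+\epsilon$.

Let $\theta_1<\theta_2<\cdots$ be the support of $\mu_i$, and let $\Delta_l=\theta_l-\theta_{l-1}$. An agent bidding $\theta_j$ is paid $\theta_j$ per delivered unit. For each $l>j$, it also receives $p_i\Delta_l$ if it is selected in a simulated run with its bid replaced by $\theta_l$. With true cost $\theta_u$, its expected utility is

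$$p_i\Big[(\theta_j-\theta_u)a_i(\theta_j)+\sum_{l>j}\Delta_la_i(\theta_l)\Big].$$

For $j>u$, the gain over honesty is $p_i\sum_{u<l\le j}\Delta_l\,(a_i(\theta_j)-a_i(\theta_l))$. For $j<u$, it is $p_i\sum_{j<l\le u}\Delta_l\,(a_i(\theta_l)-a_i(\theta_j))$. Both are at most $\epsilon p_i|\theta_j-\theta_u|$. □

At the same error $\epsilon=1/(2n)$, local search is thus tractable with Bayesian incentives and, unless NP ⊆ P/poly, intractable with dominant strategies.

## Single-Minded Combinatorial Auctions

The obstacle also appears in a standard auction setting. Each of $n$ bidders wants one publicly known bundle and has a private value for it. The winners must have disjoint bundles.

An allocation is *$\ell$-swap optimal* if its welfare cannot be raised by admitting at most $\ell$ mutually compatible losers and evicting the winners that conflict with them. Such exchanges underlie the classical algorithms for weighted set packing (Arkin and Hassin 1998; Berman 2000). For constant $\ell$ and polynomially bounded integer values, local search finds an $\ell$-swap optimum in polynomial time.

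**Theorem 6** *A deterministic polynomial-time truthful mechanism always returns a 1-swap optimum. For $\ell\ge2$, unless NP ⊆ P/poly, no polynomial-time mechanism that is truthful in expectation guarantees expected welfare at least $1-n^{-3}$ times that of the worst $\ell$-swap optimum. This holds even for integer values at most $n^3$.*

**Proof:** The first claim follows from the known greedy rule (Lehmann, O'Callaghan, and Shoham 2002). Scan the bidders by decreasing value, breaking ties in a fixed order, and accept each one that fits. This rule is monotone. Every loser conflicts with a winner of at least its value, so the result is 1-swap optimal.

For the second claim it suffices to take $\ell=2$. We specify the conflicts, and realize each conflict by one item shared by the two bidders. Let $q=3$, $r=6k$ and $M=200kr$. The bidders are as follows.

- **Pairs.** For each vertex $v$, the reporter $x_v$ has value $M+3$ (strong) or $M-3$ (weak). It conflicts with a bidder $\bar x_v$ of value $M$. Define the *marker* of $v$ to be $\bar x_v$ on side 1 and $x_v$ on side 0.
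- **Groups.** Each memory bidder $y_v$ has value $(r+2)M+1$, and these conflict along the edges of the two graphs. Each group $\Gamma$ also has a bidder $b_\Gamma$ of value $(r+2)M$, which conflicts with every $y_v$ for $v\in\Gamma$.
- **Links.** For each $v$, a bidder $z_v$ of value 2 conflicts with $y_v$ and with the marker of $v$.
- **Flags.** Two bidders $f_0,f_1$ of value $(r+1)M$ conflict with each other. The flag $f_\sigma$ conflicts with every $b_\Gamma$ on side $\sigma$. In addition, $f_0$ conflicts with every $x_v$, and $f_1$ conflicts with every $\bar x_v$.

Then $n=26k+2$, and all values are at most $n^3$. Each pair is a clique, as is each group together with its $b_\Gamma$, and as is $\{f_0,f_1\}$. Call an allocation *full* if each of these cliques has a winner.

A full allocation containing $f_\sigma$ is $\sigma$-settled. Indeed, $f_\sigma$ excludes every $b_\Gamma$ on its side, so the memory there is a key. It also determines the winner of every pair.

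*If a key is displayed, every 2-swap optimum is full.* An empty group could admit $b_\Gamma$, evicting at most a flag of lower value. An empty pair could admit a member that conflicts with no winning flag, evicting at most a link. It remains to rule out that no flag wins.

Suppose no flag wins. The higher bidder of each pair wins, since admitting it would gain at least $3-2$. Let $K$ be the displayed key, on side $\sigma$. On that side, the marker of $v$ wins exactly when $v\in K$.

If some $y_v$ with $v\notin K$ wins on that side, admit $z_v$ and the bidder $b_\Gamma$ of its group. Only $y_v$ is evicted, and the gain is 1. So the winning memory bidders on side $\sigma$ lie in $K$. If some $y_v$ with $v\in K$ loses, admit it. Its link is already excluded by the marker, so only $b_\Gamma$ is evicted, and the gain is again 1.

Hence no $b_\Gamma$ wins on side $\sigma$. Admitting $f_\sigma$ now gains at least $(r+1)M-r(M+3)>0$, a contradiction.

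*The allocation rule is good.* Let

$$B=rM+2k(r+2)M+(r+1)M+6r\le30k^2M.$$

Summing over the cliques and links shows three facts. Every allocation has welfare at most $B$. A full one has welfare at least $B-9r$. One that is not full has welfare at most $B-M$.

When a key is displayed, the assumed guarantee gives $\mathbb E[B-\text{welfare}]\le9r+B/n^3$. So the output fails to be full with probability at most

$$\frac{9r+B/n^3}{M}\le\frac{9}{200k}+\frac{30k^2}{(26k)^3}<\frac1{10k}.$$

This is (b). Truthfulness gives (a), by the argument of Lemma 5. Lemma 7 completes the proof. □

## Conclusion and Future Work

Replacing a global optimum by a local one removes the computational difficulty only while the costs are public. With private costs and correlated responses, truthful local search has small circuits exactly when global minimization does. The hardness survives randomization, small incentive errors, and polynomial losses relative to the worst local optimum. It disappears under approximate Bayesian incentives.

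The results have limits. The instances are worst-case, and their CPRs are small relative to the market price. The factor in Theorem 1 applies to the loss above $L_0$, not to $L$ itself. The auction gap is only inverse-polynomial and uses large bundles. Our benchmark is local search on the given instance, so we do not separate approximation ratios relative to the global optimum. It would be useful to know which correlation structures between the independent and the arbitrary case still permit truthful local search, and whether Theorem 6 holds with a constant gap and bundles of bounded size.
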